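# Scale-Free Hubs from White Noise in Time-Varying Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying dynamic Bayesian networks are commonly estimated by kernel reweighted lasso regressions. On yeast data this method gave scale-free out-degrees and a peaked in-degree histogram, which was read as agreement with biology. We ask what it returns when there is no network at all. Suppose that the $p$ series are Gaussian white noise, the kernel is flat over $n\gtrsim\log p$ transitions, and $n\log n=o(\log^2p)$. For every deterministic penalty that keeps the mean degree bounded away from zero, we prove that the positive out-degrees follow a Sibuya law in the limit, with a power-law tail. The exponent is explicit, does not depend on the penalty, and tends to $3/2$ when $n\gg\log p$. The spurious regulators are replaced on the time scale $(n/\log p)^2$, a vanishing fraction of the window. When the mean degree is bounded, the power law gives way to a Poisson–lognormal law at $n\asymp\log^2p$, and rescaling the predictors within the window makes the out-degrees Poisson. For arbitrary kernels supported on $\log p\lesssim n\ll\log^2p$ transitions, we prove the weaker statement that almost all edges leave a vanishing fraction of the nodes.

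## 1 Introduction

Gene regulatory networks are believed to contain a few regulators with many targets, while each gene has only a few regulators [2]. Some hubs appear to act only under particular conditions [3]. Since the true network is rarely known, these features are often used to judge whether an estimated network is credible.

Song, Kolar and Xing [1] introduced time-varying dynamic Bayesian networks (TV-DBNs). They estimated them by one kernel reweighted lasso per node and time point, in the manner of neighborhood selection [4]. Their yeast networks had approximately scale-free out-degrees, reaching 90, and in-degrees peaked between 5 and 6. They presented both features as matching known biology. Their consistency theorem does not decide how informative this match is. It concerns penalties that exclude all false edges, whereas their experiments tune the penalty to a target density.

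We ask which degree distribution the estimator produces by itself. For white noise, a flat kernel and $\log p\lesssim n\ll\log^2p/\log\log p$, the answer has three parts. (*i*) The positive out-degrees follow Sibuya's power law [5], for every deterministic penalty that keeps the mean degree away from zero. (*ii*) On unscaled data, the in-degrees are concentrated whenever they are of order $n$. (*iii*) The hubs are transient, with a sharp turnover time. Noise thus imitates all three biological signatures. Rescaling each series as a whole does not remove the power law, as long as the window is a fraction of the series bounded away from one. In this sense the effect belongs to time-varying estimation.

Several earlier results are related. Achlioptas et al. [6] proved that traceroute sampling creates power laws from regular graphs. The idea that the position of a point in high dimension, in particular its norm, decides how often it is chosen as a neighbor comes from work on nearest-neighbor hubness [7, 8]. The same norm effect is noted for Gaussian inner-product graphs in [9]. Caldarelli et al. [10] obtained power laws from hidden node fitnesses. Hero and Rajaratnam [11] proved Poisson limits for hub counts in thresholded correlation and partial correlation graphs at fixed $n$. The scale $n\asymp\log^2p$ also appears in the law of the largest sample correlation [12].

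The lasso differs from a rule that compares pairs of nodes. Up to $n$ predictors compete in each regression, selection is not monotone in the set of predictors, and each response is a time shift of a predictor. We know of no earlier limit law for its out-degrees.

## 2 Preliminary

A TV-DBN is the model $X^t=A^tX^{t-1}+\epsilon^t$ with $X^t\in\mathbb R^p$ and independent standard Gaussian noise. Fix a time point, and suppose that the kernel gives weights $w_t>0$ to $n$ transitions, counting replicates. For node $j$, let $u_j\in\mathbb R^n$ collect its values at the start of these transitions and $y_j\in\mathbb R^n$ its values at the end. Up to a rescaling of $\lambda>0$, the estimator of [1] is

$$\hat A_{i\cdot}=\arg\min_{\beta\in\mathbb R^p}\ \frac12\sum_t w_t\Big(y_{it}-\sum_j\beta_ju_{jt}\Big)^2+\lambda\|\beta\|_1. \tag{1}$$

There is an edge $j\to i$ if $j\ne i$ and $\hat A_{ij}\neq0$. We write $D_j$ for the out-degree of $j$, and call $j$ a *regulator* if $D_j\ge1$. The kernel is *flat* if all $w_t=1$.

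In all our settings the columns $u_j$ are almost surely in general position. The solution is therefore unique and has at most $n$ nonzero entries [13]. By the *residual* we mean the weighted residual $r$, with entries $r_t=w_t(y_{it}-\sum_j\hat A_{ij}u_{jt})$. It is almost surely nonzero. It satisfies $|\langle u_l,r\rangle|\le\lambda$ for all $l$, with equality on the support. For a flat kernel, $r$ is the Euclidean projection of $y_i$ onto the polytope defined by these inequalities.

Let $r^{(j)}$ be the residual when column $j$ is omitted. The optimality conditions and uniqueness give, for $j\ne i$,

$$j\to i\quad\Longleftrightarrow\quad|\langle u_j,r^{(j)}\rangle|>\lambda. \tag{2}$$

## 3 A Null Model: Networks Estimated from White Noise

A node is a *noise node* if its measurements are independent $N(0,1)$ variables, independent of all other nodes. If all nodes are noise nodes, then $A^t=0$ and every estimated edge is false. We consider three ways to prepare the data.

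- **Raw.** Nothing is done. We put $f=0$.
- **Global scaling.** The $T$ measurements of each node are multiplied by one constant so that their mean square is one. We put $f=n/T$.
- **Local scaling.** Each $u_j$ is rescaled to length $\sqrt n$, and the responses are left raw.

The penalty is deterministic and may depend on $p$. Let $d$ be the expected out-degree of a noise node. Prescribing $d$ is the population version of the tuning rule in [1]. Throughout, $p\to\infty$ and

$$L=\log p,\qquad \ell=2L/n,\qquad s_j=\|u_j\|^2 .$$

We call $s_j$ the *energy* of node $j$ in the window. Informally, the expected out-degree grows exponentially with the energy, while the energy has a locally exponential tail. The ratio of the two rates will turn out to be

$$\alpha=\frac{q-1}{e^{(1-f)\ell}-1},\qquad\text{where}\quad q=\frac{1-e^{-f\ell}}{f\,(1-e^{-\ell})}. \tag{3}$$

At $f=0$ we read $q=\ell/(1-e^{-\ell})$. We always have $0<\alpha<1/2$, and $\alpha\to1/2$ as $\ell\to0$.

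## 4 Statistical Properties

We begin with a statement that holds for every kernel and allows a real network on half of the nodes. All proofs are in the appendix.

**Theorem 1** *Assume that the conditions below hold for some constant $c>0$.*

1. *The data are raw and have a joint density, and the set $\mathcal N$ of noise nodes has at least $p/2$ elements.*
2. *The weights $w_t>0$ are arbitrary and deterministic, $n\ge cL$, and $n=o(L^2)$.*
3. *$d\ge c$.*

*Then there is a set $H\subseteq\mathcal N$, consisting of the noise nodes whose energy exceeds a fixed threshold, such that*

$$\frac{\mathbb E|H|}{|\mathcal N|}\le e^{-(1-o(1))\frac n2(\ell-\log(1+\ell))}\to0,\qquad \frac{\mathbb E\sum_{j\in H}D_j}{\mathbb E\sum_{j\in\mathcal N}D_j}\to1 .$$

When $n\asymp\log p$, the mean out-degree in $H$ is therefore at least a positive power of $p$. No in-degree exceeds $n$.

Our main result gives the exact law for a flat kernel. Let $N_k$ be the number of nodes of out-degree $k$, and let $N$ be the number of regulators.

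**Theorem 2** *Assume that the conditions below hold for some constant $c>0$.*

1. *All nodes are noise nodes, and the kernel is flat.*
2. *$n\ge cL$ and $d\ge c$. Under global scaling, $f\le1-c$.*
3. *Either $n\log n=o(L^2)$, or $d=O(1)$ and $n\le L^{5/2}$.*

*Then the following limits hold in probability, for each fixed $k$.*

*(i) For raw or globally scaled data with $n=o(L^2)$, we have $N\to\infty$, $N/p\to0$, and*

$$\frac{N_k}{N}-\frac{\alpha\,\Gamma(k-\alpha)}{\Gamma(1-\alpha)\,k!}\to0\qquad(k\ge1). \tag{4}$$

*(ii) For raw or globally scaled data with $d\to d_0$ and $2(1-f)L^2/n\to\sigma_0^2\in[0,\infty)$, the fraction $N_k/p$ tends to the probability of $k$ under the mixed Poisson law with mean $d_0e^{\sigma_0Z-\sigma_0^2/2}$, where $Z\sim N(0,1)$.*

*(iii) For locally scaled data with $d\to d_0\in(0,\infty)$, we have $N_k/p\to e^{-d_0}d_0^k/k!$.*

The Sibuya probabilities in (4) decay like $k^{-1-\alpha}$ and have infinite mean. When $n\log n=o(L^2)$, part (i) covers both a bounded mean degree and a penalty so small that each regression nearly interpolates. Parts (i) and (ii) locate the transition at $n\asymp\log^2p$. Part (iii) gives a remedy that costs one rescaling per window.

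The next result describes how the hubs change over time.

**Theorem 3** *In the setting of Theorem 2(i), translate the window within the series so that $m$ of its $n$ transitions are replaced, and keep the same penalty. Let $N^{\rm both}$ count the nodes that are regulators in both estimated networks. Then*

$$\mathbb EN^{\rm both}/\mathbb EN\to0\quad\text{if and only if}\quad m/(n/\log p)^2\to\infty .$$

Since $(n/\log p)^2=o(n)$, two windows can share almost all their data and almost none of their regulators. The in-degrees behave very differently from the out-degrees.

**Theorem 4** *Under conditions 1 and 2 of Theorem 2, with raw data and $n\log n=o(L^2)$, the in-degree of any given node is*

$$n\Big(1-\frac{\lambda}{\sqrt{2n\log p}}\Big)_++O_P\Big(\sqrt n+\frac{n\log n}{\log p}\Big).$$

In particular, if $\lambda/\sqrt{2n\log p}\to\theta<1$, then all but a vanishing fraction of the nodes have in-degree $(1-\theta+o(1))n$. The out-degrees of the same network obey (4).

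## 5 The Yeast Network Revisited

The yeast study in [1] has $p=3626$ genes and two series of 25 time points. Thus $n\le48$, while $\log^2p\approx67$, and the kernel reduces the effective sample size further. For a flat kernel with $n=48$ on raw data, (3) gives the tail exponent $1+\alpha\approx1.44$.

This calculation only indicates the regime. Our theorems are asymptotic, we report no simulations, and the study used a Gaussian kernel and a penalty tuned on the data. We do not claim that its hubs are false. The theorems show that heavy-tailed out-degrees, peaked in-degrees and rapid hub turnover can occur together without any regulation. Theorem 2(iii) suggests a direct control: repeat the analysis with local scaling and see which hubs remain.

## 6 Conclusion

With a flat kernel and a window of length $\log p\lesssim n\ll\log^2p/\log\log p$, the TV-DBN estimator turns white noise into a network with power-law out-degrees and short-lived hubs. The exponent is determined by $n/\log p$ and the data scaling. For other kernels we have proved that hubs arise, but their exact degree law remains open. Data-dependent penalties and centering of the series are also not covered.

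## Appendix

### A Basic Estimates

Constants $c,C>0$ may change from line to line. They may depend on the hypotheses and on a fixed integer $k$. Write $\bar v=v/\|v\|$. Note that $\ell=O(1)$, that $\log n\asymp\log L$, and that $e^{-n^2}$ is smaller than every power of $1/p$.

For Theorems 2–4 we pass to subsequences. We may then assume that $\ell$ and $f$ converge and that one of two cases holds:

- **(a)** $n\log n=o(L^2)$. Choose $\Delta$ with $\log n\ll\Delta\ll L^2/n$.
- **(b)** $L^{3/2}\le n\le L^{5/2}$ and $d=O(1)$. Put $\Delta=\log^2L$.

In both cases $\log n\ll\Delta\ll L$.

Let $F_\nu(z)=\mathbb P(\theta_1^2>z)$, with $\theta$ uniform on the unit sphere of $\mathbb R^\nu$. Integrating the beta density gives, uniformly for $\nu z\to\infty$ and $z\le1-c$,

$$F_\nu(z)\asymp(\nu z)^{-1/2}(1-z)^{\nu/2},\qquad-\frac{F_\nu'(z)}{F_\nu(z)}=(1+o(1))\frac{\nu}{2(1-z)}. \tag{5}$$

Each noise column is spherically symmetric. Let $\gamma$ be its law, and put $G(v)=\mathbb P(\langle u_j,e\rangle^2>v)$ for a unit vector $e$. For raw, globally scaled and locally scaled data, $G(v)$ is respectively the $\chi_1^2$ tail, $F_T(v/T)$ and $F_n(v/n)$. Define

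$$B=n(1-e^{-f\ell})/f,\qquad B_-=B-20\log n .$$

Here $B=2L$ for raw data, and we use $f=1$ for local scaling. Then $B\asymp L$. For $|h|\le cL$, (5) or the Gaussian tail estimate gives

$$pG(B+h)\asymp L^{-1/2}e^{-\kappa h}\quad\text{for some }\kappa=\kappa(h)\in[1/2,C]. \tag{6}$$

We also have $\mathbb Ee^{s_j/4}\le2^{n/2}$, by Jensen's inequality in the scaled cases. Hence $\mathbb P(s_j>Cn)$ is below any prescribed power of $1/p$ for large $C$, and $\mathbb P(s_j>n^2)\le e^{-cn^2}$.

For a residual $r$, put $V=\lambda^2/\|r\|^2$. Suppose that $r$ is independent of the noise node $j$. Given $r$, the event $|\langle u_j,r\rangle|>\lambda$ has probability $G(V)$. Given also $s_j=s$, it has probability $F_n(V/s)$.

**Lemma 1** *Fix at least $p/3$ noise columns. With probability at least $1-e^{-n^2}$, every unit vector $e$ satisfies $\max_l\langle u_l,e\rangle^2\ge B_-$, the maximum being over these columns. On this* covering event, *every regression that includes them has $V\ge B_-$.*

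*Proof.* We use the standard net argument. Take an $n^{-2}$-net of the sphere with at most $(3n^2)^n$ points. For a net point $e$, (6) shows that a column satisfies both $\|u_l\|\le n$ and $\langle u_l,e\rangle^2\ge B_-+2$ with probability at least $3n^3/p$. Some net point lacks such a column with probability at most $(3n^2)^ne^{-n^3}\le e^{-n^2}$. Moving $e$ by $n^{-2}$ changes $\langle u_l,e\rangle^2$ by at most 2. The last claim follows from $\langle u_l,\bar r\rangle^2\le V$. ∎

The remaining lemmas assume the conditions of Theorem 2. The next one controls the dependence between a response and its own lag.

**Lemma 2** *Fix distinct nodes $i_1,\dots,i_k$. Let $\mathcal A$ be an event determined by $\bar y_{i_1},\dots,\bar y_{i_k}$ and the other nodes. Suppose that, given $\mathcal A$, the law of these $k$ vectors is invariant under a common rotation. Then, for all $a,b\le k$,*

$$\mathbb P\big(\mathcal A,\ \langle u_{i_a},\bar y_{i_b}\rangle^2>B/2\big)\le p^{-c}\,\mathbb P(\mathcal A)+p^{-k-1}.$$

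*Proof.* Before scaling, $u_i=Sy_i+\zeta_i$. Here $S$ is a shift matrix, with $\|S\|\le1$ and $\operatorname{tr}S=0$. The vector $\zeta_i$ holds the initial values. It is Gaussian with covariance at most $I$ and is independent of the unscaled $y_i$.

Outside an event of probability $p^{-k-1}$, the scaling factor of $u_{i_a}$ is at most $C$ and the unscaled $y_{i_a}$ has length at most $C\sqrt n$. The event in question then forces

$$|\langle S\bar y_{i_a},\bar y_{i_b}\rangle|\ge c\sqrt{L/n}\qquad\text{or}\qquad|\langle\zeta_{i_a},\bar y_{i_b}\rangle|\ge c\sqrt L .$$

Given $\mathcal A$, the second event has probability at most $p^{-c}$. For the first, fix unit vectors $e,e'$. The function $O\mapsto\langle SOe,Oe'\rangle$ on $SO(n)$ is 2-Lipschitz in the Frobenius norm, and its Haar mean is $n^{-1}\operatorname{tr}(S)\langle e,e'\rangle=0$. Such a function exceeds $x$ in absolute value with probability at most $2e^{-cnx^2}$ [14, Chapter 5]. Rotation invariance completes the proof. ∎

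We now show that the residual points almost in the direction of the response, even when the fit is nearly exact.

**Lemma 3** *Regress $y=y_i$ on all columns except at most two specified ones. There are a deterministic $\delta\to0$ and an event $\mathcal G$, determined by $y$ and the columns used, with $\mathbb P(\mathcal G^c)\le e^{-c\Delta}$ and the following properties. On $\mathcal G$, we have $V\ge B_-$ and every column used has length at most $C\sqrt n$. Moreover, every vector $v$ with $\|v\|\le C\sqrt n$ and $|\langle v,r\rangle|\ge\lambda$ lies in*

$$\mathcal C(\bar y)=\{v:\langle v,\bar y\rangle^2\ge(1-\delta)B\}.$$

*Proof.* Let $\mathcal G$ require the covering event, the bound on column lengths, and $\max_l\langle u_l,\bar y\rangle^2\le B+\Delta$. In case (b), require also that $|\|y\|^2-n|\le\sqrt{n\Delta}$. The probability bound follows from (6), Lemmas 1 and 2, and chi-square tail bounds.

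It suffices to show that $\|\bar r-\bar y\|=o(\sqrt\ell)$ on $\mathcal G$. Indeed, any $v$ as in the statement then satisfies

$$|\langle v,\bar y\rangle|\ge\sqrt{B_-}-o(\sqrt{n\ell})=(1-o(1))\sqrt B .$$

Put $R_1=\lambda/\sqrt{B+\Delta}$ and $R_2=\lambda/\sqrt{B_-}$, so that $R_1/R_2=1-O(\Delta/L)$. On $\mathcal G$, the constraint polytope contains $R_1\bar y$ and lies in the ball of radius $R_2$.

*Case (a).* Let $a=\|r\|\le\|y\|$, and let $\varphi$ be the angle between $r$ and $y$. The projection inequality $\langle y-r,R_1\bar y-r\rangle\le0$ rearranges to

$$1-\cos\varphi\le\frac{(\|y\|-a)(a-R_1)}{(\|y\|+R_1)\,a}.$$

Consequently

$$\min(\|y\|,R_1)\le a\le\min(\|y\|,R_2),\qquad1-\cos\varphi\le1-R_1/R_2=O(\Delta/L). \tag{7}$$

Since $\Delta/L=o(\ell)$, this proves the claim.

*Case (b).* We first bound $\lambda$ from below, using the full regression of one node. Its expected in-degree is $d$. So with probability at least $1/2$, its support has at most $k_0=2d+1=O(1)$ elements.

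With probability tending to one, $\mathcal G$ holds for this regression, all energies exceed $3n/4$, and all cosines between distinct columns are $O(\sqrt\ell)$. Every Gram matrix of at most $k_0$ columns then has least eigenvalue at least $n/2$. The projection of $\bar y$ onto the span of the selected columns therefore has squared length at most $4k_0B/n=O(\ell)$.

On an event of positive probability we thus have $R_2^2\ge\|r\|^2\ge\|y\|^2(1-C\ell)$. This gives the deterministic bound

$$R_2\ge\sqrt n\,\big(1-C\ell-C\sqrt{\Delta/n}\big).$$

Return to the regression in the statement. On $\mathcal G$ we have $\|r-y\|\le(\|y\|-R_1)_+$. Hence

$$\|\bar r-\bar y\|=O\big(\ell+\sqrt{\Delta/n}+\Delta/L\big)=o(\sqrt\ell),$$

because $L^{-3/2}\le\ell\le2L^{-1/2}$. ∎

Let $V$ now refer to the regression of a node $i\ne j$ with column $j$ omitted. By (2), the mean out-degree of a node of energy $s$ is

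$$\mu(s)=(p-1)\,\mathbb EF_n(V/s).$$

This function is nondecreasing. Put $s_0=B/(1-e^{-3\ell})\asymp n$, and let $\mathcal S=[s_0,Cn]$ for any fixed large $C$.

**Lemma 4** *Uniformly for $s\in\mathcal S$,*

$$\mu(s)=n^{O(1)}\,pF_n(B_-/s)=n^{O(1)}\,p\,(1-B/s)^{n/2}. \tag{8}$$

*Moreover, $\mu=(1+o(1))\mu_0$ for a differentiable function $\mu_0$ satisfying*

$$(\log\mu_0)'(s)=(1+o(1))\frac{nB}{2s(s-B)}. \tag{9}$$

*Proof.* We have $(p-1)\mathbb EG(V)=d\ge c$. By Lemma 1 and (6), the events $V<B_-$ and $V>B+\log n$ contribute $o(1)$ to this quantity. Since $pG(B_-)\le n^C$, it follows that

$$\mathbb P(B_-\le V\le B+\log n)\ge n^{-C}.$$

For $s\in\mathcal S$ and $|v-B|\le cL$, (5) gives $-\partial_v\log F_n(v/s)\asymp1$. It also gives $F_n(B/s)\ge n^{-C}p^{-3}$, so the failure of the covering event is negligible. This proves (8).

Define $\mu_0(s)=(p-1)\mathbb E[F_n(V/s);\,|V-B|\le\Delta]$. The omitted part is at most $pe^{-n^2}+n^Ce^{-c\Delta}\mu(s)=o(\mu(s))$. For $|v-B|\le\Delta$, (5) shows that $\partial_s\log F_n(v/s)$ has the form (9), uniformly in $v$. Averaging over $V$ gives (9). ∎

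### B Poisson Approximation

**Lemma 5** *Condition on energies $s_1,s_2\in\mathcal S$ with $\mu(s_j)\to\mu_j\in(0,\infty)$. Then $(D_1,D_2)$ converges in law to a pair of independent Poisson variables with means $\mu_1$ and $\mu_2$.*

*Proof.* Put $\rho_j=F_n(B_-/s_j)$. By (8), $\rho_j\le n^C/p$.

*Step 1: removing the two sources.* For $i\ge3$, let $r_i$ be the residual of $y_i$ on $\mathcal U=\{u_3,\dots,u_p\}$. Let $I_{ji}$ indicate that $|\langle u_j,r_i\rangle|>\lambda$.

If $I_{2i}=0$, adding column 2 leaves $r_i$ unchanged, so $I_{1i}$ is the indicator of $1\to i$. A discrepancy therefore requires that $I_{2i}=1$ and that $u_1$ violates the constraint for one of two residuals, both independent of $u_1$. Its probability is at most $e^{-n^2}+2\rho_1\rho_2$. The edge $1\to2$ has probability at most $e^{-n^2}+\rho_1$. Thus

$$\mathbb E\Big|D_1-\sum_{i\ge3}I_{1i}\Big|\to0 .$$

The same argument applies if $s_2$ is left random, with $G(B_-)$ in place of $\rho_2$. The law of $\sum_iI_{1i}$ does not involve $s_2$, so $\mathbb E\sum_iI_{1i}\to\mu_1$. The corresponding statements hold for node 2.

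*Step 2: localizing.* Given vectors $u,y$ and a finite set $\mathcal V$ of columns, let $r'$ be the residual of $y$ on $\mathcal V\cap\mathcal C(\bar y)$. Let $\phi(u,y,\mathcal V)$ indicate that

$$u\in\mathcal C(\bar y),\qquad\lambda^2/\|r'\|^2\ge B_-,\qquad|\langle u,r'\rangle|>\lambda .$$

Put $I'_{ji}=\phi(u_j,y_i,\mathcal U)$. On the event $\mathcal G$ of Lemma 3, all selected columns lie in $\mathcal C(\bar y_i)$. Hence $r'=r_i$ and $I'_{ji}=I_{ji}$. Since $\mathcal G$ is independent of nodes 1 and 2,

$$\mathbb E|I_{ji}-I'_{ji}|\le e^{-n^2}+2e^{-c\Delta}\rho_j=o(1/p).$$

It suffices to prove the lemma for $D'_j=\sum_iI'_{ji}$, and we know that $\mathbb ED_j'\to\mu_j$.

*Step 3: factorial moments.* Fix distinct $i_1,\dots,i_k\ge3$ and labels $j_1,\dots,j_k\in\{1,2\}$. Write $\mathcal C_a=\mathcal C(\bar y_{i_a})$, and let $\mathcal A$ be the event that $u_{j_a}\in\mathcal C_a$ for all $a$. The product $\prod_aI'_{j_ai_a}$ vanishes outside $\mathcal A$. By (5),

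$$\mathbb P(\mathcal A)=\prod_aF_n\big((1-\delta)B/s_{j_a}\big)\le p^{-k+o(1)} .$$

Apart from a subset of $\mathcal A$ of probability $o(p^{-k})$, two further properties hold.

- No $u_{i_a}$ lies in any $\mathcal C_b$. This follows from Lemma 2, since the directions of $u_1,u_2$ are independent and uniform.
- For $a\ne b$, we have $|\langle\bar y_{i_a},\bar y_{i_b}\rangle|\le1-c_k$. For small enough $c_k>0$, the unconditional probability of failure is at most $p^{-k-1}$, because $n\ge cL$.

Condition on nodes $1,2,i_1,\dots,i_k$, with these properties in force. By (6), $\gamma(\mathcal C_a)\le p^{-1+o(1)}$. A vector in $\mathcal C_a\cap\mathcal C_b$ has inner product at least $2\sqrt{(1-\delta)B}$, in absolute value, with one of the vectors $\bar y_{i_a}\pm\bar y_{i_b}$. Both have squared length at most $4-2c_k$. Hence

$$\gamma(\mathcal C_a\cap\mathcal C_b)\le2G\Big(\frac{(1-\delta)B}{1-c_k/2}\Big)\le p^{-1-c}.$$

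The remaining $p-k-2$ columns are independent with law $\gamma$. Le Cam's inequality [15] bounds the total variation distance between $\mathrm{Bin}(\nu,x)$ and $\mathrm{Poisson}(\nu x)$ by $\nu x^2$. So the columns in $\bigcup_a\mathcal C_a$ are within total variation $p^{-1+o(1)}$ of a Poisson process of intensity $p\gamma$ on that set.

A Poisson process is independent on disjoint sets, and the overlaps have total intensity at most $p^{-c}$. Therefore $(\mathcal U\cap\mathcal C_a)_{a\le k}$ is within total variation $p^{-c}$ of $(\mathcal V_a\cap\mathcal C_a)_{a\le k}$, where the $\mathcal V_a$ are independent Poisson processes of intensity $p\gamma$. It follows that

$$\mathbb E\prod_aI'_{j_ai_a}=\mathbb E\prod_a\phi(u_{j_a},y_{i_a},\mathcal V_a)+o(p^{-k})=\prod_a\pi_{j_a}+o(p^{-k}).$$

Here $\pi_j=\mathbb E[\phi(u_j,y_3,\mathcal V_1)\mid u_j]$, which depends only on $s_j$ by rotation invariance. The case $k=1$ gives $p\pi_j\to\mu_j$.

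The factorial moments of each $D'_j$ thus converge to Poisson moments, and all their ordinary moments are bounded. Mixed factorial moments also contain terms in which one index $i$ serves both sources. The probability that some $i$ has $I'_{1i}=I'_{2i}=1$ is at most $p\rho_1\rho_2\to0$. By Cauchy–Schwarz, these terms contribute $o(1)$. The mixed factorial moments therefore tend to $\mu_1^{k_1}\mu_2^{k_2}$, which proves the lemma. ∎

### C Proofs of the Theorems

**Proof of Theorem 1.** Choose $\varepsilon\to0$ with $\varepsilon L\gg\sqrt n$, and put

$$H=\{j\in\mathcal N:s_j\ge n+(2-\varepsilon)L\}.$$

The bound on $\mathbb E|H|$ is the Chernoff bound for $\chi_n^2$.

Fix $j\in\mathcal N$ and $i\ne j$, and condition on all nodes except $j$. On the covering event for $\mathcal N\setminus\{j\}$, (2) shows that the edge $j\to i$ depends only on $\langle u_j,\bar r^{(j)}\rangle$. The edge forces the square of this component to exceed $B_-$. The remaining energy of $u_j$ is an independent $\chi^2_{n-1}$ variable. So, given the edge, the probability that $j\notin H$ is at most

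$$\mathbb P(\chi^2_{n-1}<n-\varepsilon L+20\log n)=o(1).$$

Summing over $i$ gives $\mathbb E[D_j;\,j\notin H]\le o(1)\,d+pe^{-n^2}=o(d)$. ∎

**Proof of Theorem 2.** Under local scaling, $s_j=n\in\mathcal S$ and $\mu(n)=d$. Lemma 5 gives the limits of $\mathbb P(D_1=k)$ and $\mathbb P(D_1=D_2=k)$. Exchangeability and Chebyshev's inequality then prove (iii). From now on the data are raw or globally scaled.

*Step 1: the energy and the exponent.* The energy has a density $g(s)$ proportional to $s^{n/2-1}e^{-s/2}$ for raw data, and to $s^{n/2-1}(1-s/T)^{(T-n)/2-1}$ under global scaling. It is log-concave, and $g(n)\asymp n^{-1/2}$. For $s\asymp n$ with $1-fs/n\ge c$,

$$-(\log g)'(s)=\frac{s-n}{2s(1-fs/n)}+O(1/n). \tag{10}$$

Let $U$ have density proportional to $e^{-\ell x}$ on $[0,1]$. Then $q=\mathbb Ee^{(1-f)\ell U}$. Hence $q-1\asymp\ell$, and convexity gives $c\le\alpha\le\mathbb EU<1/2$. As $\ell\to0$, we have $q-1\sim(1-f)\ell/2$ and $\alpha\to1/2$. Direct calculation also gives

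$$nq=\frac{B}{1-e^{-\ell}},\qquad(1-fq)(e^\ell-1)=e^{(1-f)\ell}-1,\qquad1-fq\ge(1-f)e^{-f\ell}. \tag{11}$$

*Step 2: case (b).* Put $Z=(s-n)/\sqrt{2n(1-f)}$ and $\sigma^2=2(1-f)L^2/n$. Choose $\varepsilon\to0$ with $n\varepsilon^2\gg L$. The event $|s_1-n|>\varepsilon n$ has probability at most $p^{-2}$, so it contributes $o(1)$ to $d=\mathbb E\mu(s_1)$.

On $|s-n|\le\varepsilon n$, (9) gives

$$\log\mu(s)=\log\mu(n)+(1+o(1))\sigma Z+o(1).$$

On the same range, (10) shows that $Z$ has density $(2\pi)^{-1/2}\exp\{-(1+o(1))z^2/2+o(1)\}$. The range of $Z$ is much larger than $1+\sigma$. Integrating to obtain $d$ determines $\mu(n)$, and yields

$$\log\mu(s)=\log d+(1+o(1))\sigma Z-(1+o(1))\sigma^2/2+o(1). \tag{12}$$

If $\sigma\to\sigma_0<\infty$, we are necessarily in case (b). Then (12), Lemma 5 and Chebyshev's inequality prove (ii).

*Step 3: the critical energy.* Assume now that $n=o(L^2)$. Define $s_*$ by $\mu_0(s_*)=1$. We claim that

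$$s_*=nq+o(L). \tag{13}$$

In case (a), the function $L+\frac n2\log(1-B/s)$ vanishes at $nq$ and has slope of order $\ell$ on $\mathcal S$. So (8) gives $s_*=nq+O(\ell^{-1}\log n)=nq+o(L)$. In case (b), $\sigma\to\infty$, and (12) places the root at $Z\sim\sigma/2$. This means $s_*-n\sim(1-f)L\sim n(q-1)$, which proves (13).

Put

$$b=\frac{e^\ell-1}{2q}\asymp\ell,\qquad\xi=b(s-s_*),\qquad\pi_*=g(s_*)/b,$$

and write $\xi_j$ for the value of $\xi$ at $s=s_j$. We have $1/b=o(L)$. Equations (9), (10), (11) and (13) therefore give, uniformly for bounded $\xi$,

$$\mu(s)=(1+o(1))e^\xi,\qquad g(s)\,ds=(1+o(1))\,\pi_*e^{-\alpha\xi}\,d\xi. \tag{14}$$

Since $s_*-n\asymp L\gg\sqrt n$, (14) implies $\pi_*\to0$. The formula for $g$ gives $g(nq)/g(n)\ge c\,q^{n/2}/p$. Here we use the last inequality of (11) under global scaling, and $q\le1+\ell$ for raw data. Also $g(s_*)=p^{o(1)}g(nq)$ and $q^{n/2}\ge p^c$. Hence $p\pi_*\ge p^c$ for some $c>0$.

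*Step 4: the tails.* Log-concavity gives $g(s)\le g(s_*)e^{-(\alpha+o(1))\xi}$ for all $s$. The right side of (9) is, up to its factor $1+o(1)$, decreasing in $s$. So $\mu(s)\le2e^{3\xi/4}$ on $[s_0,s_*]$. Below $s_0$, (8) gives $\mu(s)\le\mu(s_0)\le p^{-2+o(1)}=o(\pi_*)$.

Using $\mathbb P(D_1\ge1\mid s_1)\le\min(1,\mu(s_1))$ and $c\le\alpha<1/2$, we obtain, for fixed $M$,

$$\mathbb P(D_1\ge1,\ |\xi_1|>M)\le(Ce^{-cM}+o(1))\,\pi_*. \tag{15}$$

*Step 5: counting.* Lemma 5 and (14) give

$$\mathbb P(D_1=k,\ |\xi_1|\le M)=(1+o(1))\,\pi_*\int_{-M}^Me^{-\alpha\xi}\,\frac{e^{k\xi-e^\xi}}{k!}\,d\xi .$$

They also show that the probability of this event for both nodes 1 and 2 is asymptotic to the square of the right side. Since $p\pi_*\to\infty$, Chebyshev's inequality shows that the number of such nodes is asymptotic to its mean. The same holds with $D_1\ge1$ in place of $D_1=k$.

Nodes with $|\xi_j|>M$ are controlled by (15) and Markov's inequality. Let $M\to\infty$ and substitute $x=e^\xi$. In probability, and also in expectation,

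$$\frac{N_k}{p\pi_*}=\int_0^\infty\frac{x^{k-\alpha-1}e^{-x}}{k!}\,dx+o(1)=\frac{\Gamma(k-\alpha)}{k!}+o(1),$$

$$\frac{N}{p\pi_*}=\int_0^\infty x^{-\alpha-1}(1-e^{-x})\,dx+o(1)=\frac{\Gamma(1-\alpha)}{\alpha}+o(1).$$

Dividing proves (i). ∎

**Proof of Theorem 3.** Primes refer to the translated window, and we drop the node index. The preceding proof gives $\mathbb EN\asymp p\pi_*$.

Condition on an energy $s$ with $\xi$ bounded, so that $s/n-1\asymp\ell$. The energy leaving the window is $s$ times a $\mathrm{Beta}(m/2,(n-m)/2)$ variable, or $s$ itself if $m=n$. It has mean $ms/n$ and variance $O(m)$. The energy entering is $\chi_m^2$ for raw data. Under global scaling it is $T-s$ times a beta variable, with mean $m(T-s)/(T-n)$. In both cases its variance is $O(m)$. Thus

$$\mathbb E[\xi'-\xi\mid s]\asymp-m\ell^2,\qquad\operatorname{Var}(\xi'-\xi\mid s)=O(m\ell^2). \tag{16}$$

Suppose that $m\ell^2\to\infty$. By (16) and Chebyshev's inequality, $\mathbb P(|\xi|\le M,\,|\xi'|\le M)=o(\pi_*)$ for each $M$. Applying (15) to both windows gives $\mathbb P(D\ge1,D'\ge1)=o(\pi_*)$.

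Suppose instead that $m\ell^2$ is bounded along a subsequence. By (16), there is a constant $K$, independent of $M$, such that $|\xi'-\xi|\le K$ has probability at least $1/2$ given $\xi\in[M,M+1]$, for large $p$. The joint event then has probability at least $c\,\pi_*e^{-M/2}$.

By Lemma 5 and (14), applied to each window separately, the part of this event on which $D=0$ or $D'=0$ has probability at most $C_K\pi_*\exp(-e^{M-K})$. A large fixed $M$ gives $\mathbb P(D\ge1,D'\ge1)\ge c\,\pi_*$. ∎

**Proof of Theorem 4.** Regress $y=y_i$ on all columns except $u_i$. Let $r$ be the residual and $K$ the size of the support. By Lemmas 2 and 3, adding $u_i$ leaves the solution unchanged with probability tending to one. It therefore suffices to study $K$.

Given the other columns, $y$ is standard Gaussian and the map $y\mapsto r$ is 1-Lipschitz. Almost everywhere, its Jacobian is an orthogonal projection of rank $n-K$ [13, 16]. The second-order Stein identity [17, Theorem 2.1] states that every Lipschitz map $h:\mathbb R^n\to\mathbb R^n$ satisfies

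$$\mathbb E\big(\langle y,h(y)\rangle-\operatorname{div}h(y)\big)^2=\mathbb E\|h(y)\|^2+\mathbb E\operatorname{tr}\big((\nabla h(y))^2\big).$$

For $h(y)=r$, the right side is at most $2n$. Thus $K=n-\langle y,r\rangle+O_P(\sqrt n)$. By (7) and $\|y\|=\sqrt n+O_P(1)$,

$$\langle y,r\rangle=n\min\Big(1,\frac{\lambda}{\sqrt{2nL}}\Big)+O_P\Big(\sqrt n+\frac{n\Delta}{L}\Big).$$

The ratio $\Delta/\log n$ may tend to infinity arbitrarily slowly, which gives the stated error term. ∎
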